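# LOCALLY OPTIMAL BASES OF A POLYMATROID WITH RESPECT TO A SIGNED WEIGHT VECTOR

Claude

*Autonomous unpublished manuscript*

## Abstract

The lexicographically optimal base of a polymatroid $(E,\rho)$ with respect to a positive weight vector $w$ minimizes a separable quadratic function over all bases. We allow nonzero weights of both signs and study the indefinite function $f(x)=\frac12\sum_{e\in E}(x(e)-a(e))^2/w(e)$. We characterize its local minimizers among the bases in terms of the dependence function. We show that $O(|E|^2)$ computations of ordinary lexicographically optimal bases yield a Karush–Kuhn–Tucker point which minimizes $f$ on the smallest face containing it. This takes strongly polynomial time. A variant of the algorithm finds a local minimizer. The variant is strongly polynomial if the weights are polynomially bounded integers, or if $a$ avoids finitely many hyperplanes. For unrestricted rational data, finding a local minimizer is PLS-complete already for the network polymatroids of N. Megiddo. Finally, for an integral polymatroid and any separable function given with $m$ convex or concave pieces, we find an integral base which no unit exchange improves, in time polynomial in $|E|$, $m$ and $\log\rho(E)$.

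## 1. Introduction

S. Fujishige [6] extended the optimal-flow problem of N. Megiddo [12] as follows. Given a polymatroid $(E,\rho)$ and a positive vector $w$, one seeks the base $x$ whose increasingly sorted ratios $x(e)/w(e)$ are lexicographically greatest. He proved that this is the only base for which every lower level set $S$ of the ratios satisfies $x(S)=\rho(S)$. He also proved that it minimizes

$$f(x)=\frac12\sum_{e\in E}\frac{(x(e)-a(e))^2}{w(e)} \tag{1.1}$$

with $a=0$. For positive weights, a general $a\in R^E$ can be absorbed into the rank function.

Both the level-set condition and (1.1) make sense when some weights are negative. An element with a negative weight has a decreasing marginal cost, like a source with economies of scale. The level-set condition then describes the Karush–Kuhn–Tucker (KKT) points of an indefinite quadratic program, and there may be exponentially many of them. We ask whether such a base can still be found efficiently, and whether a local minimizer can.

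Global minimization is NP-hard: the data $\rho(S)=\min\{r,\beta(S)\}$, $a=\beta/2$ and $w\equiv-1$ encode the subset-sum problem. For general quadratic programs over polytopes, the local problems are hard as well.

- Recognizing a local minimizer [14] and finding one [2] are NP-hard.
- Finding a KKT point is CLS-complete [5].
- Finding a KKT point with nonnegative curvature along its face is PLS-hard [11, Proposition B.1].

The closest positive results known to us are those of J.J. Moré and S.A. Vavasis [13] and of Vavasis [17]. They find local minimizers of separable concave and of separable indefinite quadratic knapsack problems, respectively, in polynomial time. In our terms they treat the rank functions $\min\{r,\beta(S)\}$.

We treat all polymatroids. Section 3 shows that local optimality can be tested in strongly polynomial time. Section 4 gives a strongly polynomial algorithm for a KKT point which minimizes $f$ on its face. It also gives an algorithm for a local minimizer, which is strongly polynomial for polynomially bounded integral $w$ and for generic $a$. Section 5 shows that some such restriction is needed, unless all problems in PLS are solvable in polynomial time. Section 6 removes the restriction to quadratic functions, for unit exchanges and for approximate KKT points of separable polynomials over integral polymatroids.

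## 2. Definitions and Preliminaries

Let $(E,\rho)$ be a polymatroid with $n=|E|$, where $\rho$ is given by an evaluation oracle. We write $x(S)=\sum_{e\in S}x(e)$, denote unit vectors by $\chi_e$, and abbreviate $S\cup\{e\}$ and $S-\{e\}$ to $S+e$ and $S-e$.

The bases are the vectors $x\in R^E$ with $x(S)\le\rho(S)$ $(S\subseteq E)$ and $x(E)=\rho(E)$. A set $S$ is *tight* for $x$ if $x(S)=\rho(S)$. For a base $x$, $\mathrm{dep}(x,v)$ is the smallest tight set containing $v$. The following facts are known [6, Section 2], [7, Section 3.3].

**Proposition 2.1:** Let $x$ be a base. A set $S$ is tight if and only if $\mathrm{dep}(x,v)\subseteq S$ for all $v\in S$. The cone of feasible directions of the base polytope at $x$ is generated by the vectors $\chi_v-\chi_u$ with $u\in\mathrm{dep}(x,v)$.

Submodular functions can be minimized in strongly polynomial time [10]. Hence the sets $\mathrm{dep}(x,v)$ can be computed in strongly polynomial time. By the algorithm of [6], so can the lexicographically optimal base with respect to a positive weight vector.

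A *signed weight vector* is a vector $w\in R^E$ with no zero component. We fix such a $w$ and a vector $a\in R^E$, and put

$$P=\{e\mid w(e)>0\},\qquad N=\{e\mid w(e)<0\}.$$

With a vector $x$ we associate the gradient of $f$ and its level sets,

$$c(e)=\frac{x(e)-a(e)}{w(e)},\qquad L_{<\lambda}=\{e\mid c(e)<\lambda\},\qquad L_{\le\lambda}=\{e\mid c(e)\le\lambda\}. \tag{2.1}$$

A base $x$ is *critical*, or a KKT point, if $\sum_e c(e)d(e)\ge0$ for every feasible direction $d$ at $x$. It is *locally optimal* if $f(x)\le f(y)$ for all bases $y$ in some neighborhood of $x$. Proposition 2.1 gives the following at once.

**Lemma 2.1:** For a base $x$ the following are equivalent:

(i) $x$ is critical;

(ii) $c(u)\le c(v)$ whenever $u\in\mathrm{dep}(x,v)$;

(iii) every set $L_{\le\lambda}$ is tight.

For $N=\emptyset$ and $a=0$, (ii) and (iii) are the conditions of [6, Theorem 3.2]. We shall also use the second-order criterion for quadratic programs [4], which here reads as follows.

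**Proposition 2.2:** A base $x$ is locally optimal if and only if it is critical and

$$Q(d)\equiv\sum_{e\in E}d(e)^2/w(e)\ge0$$

for every feasible direction $d$ with $\sum_e c(e)d(e)=0$.

Next we eliminate the elements of positive weight. A parametric elimination of convex variables is also the starting point of [17]. For $\lambda\in R$, $S\subseteq E$ and $T\subseteq N$, define

$$g_\lambda(S)=\rho(S)-a(S)-\lambda w(S), \tag{2.2}$$

$$h(T,\lambda)=\min\{g_\lambda(S)\mid S\cap N=T\}. \tag{2.3}$$

**Lemma 2.2:** For each $T\subseteq N$, one computation of a lexicographically optimal base on $P$ gives numbers $\gamma_T(u)$ $(u\in P)$ such that, for all $\lambda$,

$$h(T,\lambda)=g_\lambda(T)-\sum_{u\in P}w(u)\max\{0,\lambda-\gamma_T(u)\}. \tag{2.4}$$

The least and the greatest minimizers in (2.3) are

$$S^-(T,\lambda)=T\cup\{u\in P\mid\gamma_T(u)<\lambda\},\qquad S^+(T,\lambda)=T\cup\{u\in P\mid\gamma_T(u)\le\lambda\}.$$

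(Proof) Choose $M$ with $Mw(u)\ge a(u)$ $(u\in P)$. Then

$$\sigma(X)=\rho(T\cup X)-\rho(T)+Mw(X)-a(X)\qquad(X\subseteq P)$$

is the rank function of a polymatroid. Let $y$ be its lexicographically optimal base with respect to the restriction of $w$ to $P$, and put $\gamma_T(u)=y(u)/w(u)-M$. We have

$$g_\lambda(T\cup X)=g_\lambda(T)+\{\sigma(X)-y(X)\}+\sum_{u\in X}w(u)(\gamma_T(u)-\lambda).$$

The last sum is least exactly when $X$ lies between $\{\gamma_T<\lambda\}$ and $\{\gamma_T\le\lambda\}$. The term in braces is nonnegative, and it vanishes on these two sets by [6, Theorem 3.2]. Q.E.D.

Thus $h(T,\cdot)$ is continuous and piecewise linear. For all sufficiently small $\varepsilon>0$,

$$h(T,\lambda-\varepsilon)=h(T,\lambda)+\varepsilon w(S^-(T,\lambda)),\qquad h(T,\lambda+\varepsilon)=h(T,\lambda)-\varepsilon w(S^+(T,\lambda)). \tag{2.5}$$

The next lemma is an instance of a standard argument (cf. [16]).

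**Lemma 2.3:** The function $h(\cdot,\lambda)$ is submodular. If $T\subseteq T'$, then $S^+(T,\lambda)\subseteq S^+(T',\lambda)$.

(Proof) For arbitrary $T,T'\subseteq N$, put $S=S^+(T,\lambda)$ and $S'=S^+(T',\lambda)$. Then

$$h(T,\lambda)+h(T',\lambda)\ge g_\lambda(S\cap S')+g_\lambda(S\cup S')\ge h(T\cap T',\lambda)+h(T\cup T',\lambda).$$

If $T\subseteq T'$, equality holds throughout. Then $S\cup S'$ is a minimizer for $T'$, and so $S\subseteq S'$. Q.E.D.

## 3. Characterization of Locally Optimal Bases

Let $x$ be a critical base. Write $u\preceq v$ if $u\in\mathrm{dep}(x,v)$ and $c(u)=c(v)$. This relation is reflexive and transitive. Put

$$D(e)=\{u\mid u\preceq e\},\qquad U(e)=\{u\mid e\preceq u\}.$$

Both sets contain $e$. We call $x$ *separated* if there are no distinct $e,e'\in N$ with $e\preceq e'$.

**Theorem 3.1:** A base $x$ is locally optimal if and only if it is critical and separated and satisfies

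$$w(D(e))\le0\qquad(e\in N), \tag{3.1}$$

$$w(U(e))\le0\qquad(e\in N). \tag{3.2}$$

In particular, local optimality can be tested in strongly polynomial time. Moreover, a separated critical base satisfying (3.1) minimizes $f$ on the smallest face of the base polytope which contains it.

(Proof) Let $x$ be critical. By Proposition 2.1 and Lemma 2.1, the directions in Proposition 2.2 are the vectors

$$d=\sum_{u\preceq v,\ u\ne v}\alpha_{uv}(\chi_v-\chi_u),\qquad\alpha_{uv}\ge0. \tag{3.3}$$

*The "only if" part:* If $e\preceq e'$ for distinct $e,e'\in N$, then $Q(\chi_{e'}-\chi_e)<0$. Hence $x$ is separated. For $e\in N$, put $W=w(D(e)-e)\ge0$ and

$$d=\sum_{u\in D(e)-e}w(u)(\chi_e-\chi_u).$$

Then $0\le Q(d)=W-W^2/|w(e)|$. So $W\le|w(e)|$, which is (3.1). The direction $\sum_{u\in U(e)-e}w(u)(\chi_u-\chi_e)$ gives (3.2) in the same way.

*The "if" part:* Given $d$, choose a representation (3.3) with $\sum\alpha_{uv}$ minimum. We cannot have both $\alpha_{uv}>0$ and $\alpha_{vz}>0$. Indeed, both could then be lowered by the same amount, with $\alpha_{uz}$ raised by that amount if $u\ne z$. Therefore $|d(u)|$ is the sum of the coefficients of all pairs involving $u$.

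For $e\in N$, let $\Gamma(e)$ be the set of elements paired with $e$ with a positive coefficient, and denote these coefficients by $\beta_{eu}$ $(u\in\Gamma(e))$. The set $\Gamma(e)$ is contained in $D(e)-e$ or in $U(e)-e$. Hence $\Gamma(e)\subseteq P$ and $w(\Gamma(e))\le|w(e)|$. By the Cauchy–Schwarz inequality,

$$d(e)^2=\Big(\sum_{u\in\Gamma(e)}\beta_{eu}\Big)^2\le|w(e)|\sum_{u\in\Gamma(e)}\frac{\beta_{eu}^2}{w(u)}. \tag{3.4}$$

For $u\in P$ we have $\sum_e\beta_{eu}^2\le(\sum_e\beta_{eu})^2\le d(u)^2$. Dividing (3.4) by $|w(e)|$ and summing over $e\in N$, we obtain $Q(d)\ge0$.

*The last assertion:* Let $x+d$ lie in the smallest face containing $x$, so that $d(S)=0$ for all tight $S$. Partition $E$ into the classes of elements $v$ with the same set $\mathrm{dep}(x,v)$. If $C$ is the class of $v$, then both $\mathrm{dep}(x,v)$ and $\mathrm{dep}(x,v)-C$ are tight. Hence $d(C)=0$. Since $c$ is constant on each class, $f(x+d)-f(x)=Q(d)/2$.

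A class contained in $P$ makes a nonnegative contribution to $Q(d)$. Any other class $C$ contains exactly one $e\in N$, and $C\subseteq D(e)$. By (3.1),

$$d(e)^2=d(C-e)^2\le|w(e)|\sum_{u\in C-e}d(u)^2/w(u).$$

So this class also makes a nonnegative contribution. Q.E.D.

We now describe the separated critical bases by means of $h$ alone. For a function $\tau:N\to R$, put

$$N_{<\lambda}=\{e\in N\mid\tau(e)<\lambda\},\qquad N_{\le\lambda}=\{e\in N\mid\tau(e)\le\lambda\}.$$

We call $\tau$ a *schedule* if, for each $\lambda$, the value $h(T,\lambda)$ is the same for all $T$ with $N_{<\lambda}\subseteq T\subseteq N_{\le\lambda}$.

**Theorem 3.2:** Restricting $c$ to $N$ gives a one-to-one correspondence between the separated critical bases $x$ and the schedules $\tau$. Its inverse is given by

$$c(u)=\min\{\lambda\mid u\in S^+(N_{\le\lambda},\lambda)\},\qquad x(u)=a(u)+c(u)w(u)\qquad(u\in E). \tag{3.5}$$

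Furthermore, for $e\in N$, $\lambda=\tau(e)$ and all sufficiently small $\varepsilon>0$,

$$h(N_{<\lambda}+e,\lambda-\varepsilon)-h(N_{<\lambda},\lambda-\varepsilon)=\varepsilon w(D(e)), \tag{3.6}$$

$$h(N_{\le\lambda}-e,\lambda+\varepsilon)-h(N_{\le\lambda},\lambda+\varepsilon)=\varepsilon w(U(e)). \tag{3.7}$$

(Proof) For any vector $x$, with $c$ as in (2.1), we have

$$g_\lambda(S)=\rho(S)-x(S)+\sum_{u\in S}w(u)(c(u)-\lambda). \tag{3.8}$$

*From bases to schedules:* Let $x$ be a critical base and $\tau$ the restriction of $c$ to $N$. Fix $\lambda$, and consider the sets $S$ with $N_{<\lambda}\subseteq S\cap N\subseteq N_{\le\lambda}$. The elements of $N$ contribute the same amount to the sum in (3.8) for all these sets. So the sum is least exactly when $L_{<\lambda}\subseteq S\subseteq L_{\le\lambda}$.

Since $L_{<\lambda}$ is tight, it follows that $g_\lambda(S)\ge g_\lambda(L_{<\lambda})$. Equality holds exactly for the tight sets between $L_{<\lambda}$ and $L_{\le\lambda}$. By Proposition 2.1, these are the sets

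$$L_{<\lambda}\cup I,\qquad\text{where } I\subseteq\{u\mid c(u)=\lambda\}\text{ is closed downward under }\preceq. \tag{3.9}$$

Therefore $\tau$ is a schedule if and only if, for each $\lambda$, every subset of $N_{\le\lambda}-N_{<\lambda}$ has the form $I\cap N$. If $x$ is separated, this holds, since we may take for $I$ a union of sets $D(e)$. If $e\preceq e'$ for distinct $e,e'\in N$, it fails for the subset $\{e'\}$. Thus $\tau$ is a schedule if and only if $x$ is separated.

In that case, (3.9) gives, for every $\lambda$ and every $e\in N$ with $\tau(e)=\lambda$,

$$S^-(N_{<\lambda},\lambda)=L_{<\lambda},\qquad S^-(N_{<\lambda}+e,\lambda)=L_{<\lambda}\cup D(e),$$

$$S^+(N_{\le\lambda},\lambda)=L_{\le\lambda},\qquad S^+(N_{\le\lambda}-e,\lambda)=L_{\le\lambda}-U(e).$$

The third equation yields (3.5), so $\tau$ determines $x$. Together with (2.5), the four equations yield (3.6) and (3.7).

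*From schedules to bases:* Let $\tau$ be a schedule, and put $S(\lambda)=S^+(N_{\le\lambda},\lambda)$. By Lemmas 2.2 and 2.3, $S(\lambda)$ is a right-continuous step function which increases from $\emptyset$ to $E$. Hence (3.5) defines a vector $x$ with $L_{\le\lambda}=S(\lambda)$ for all $\lambda$, and $c=\tau$ on $N$.

The function $\varphi(\lambda)=h(N_{\le\lambda},\lambda)=g_\lambda(S(\lambda))$ is continuous, because $h(N_{<\lambda},\lambda)=h(N_{\le\lambda},\lambda)$. It vanishes below the least value of $c$, and it has derivative $-w(L_{\le\lambda})$ except at the values of $c$. Consequently,

$$\varphi(\lambda)=\sum_{u\in L_{\le\lambda}}w(u)(c(u)-\lambda).$$

If $L_{<\lambda}\subseteq S\subseteq L_{\le\lambda}$, then $g_\lambda(S)\ge h(S\cap N,\lambda)=\varphi(\lambda)$. By (3.8) this means $x(S)\le\rho(S)$. Equality holds for $S=L_{\le\lambda}$.

Let $\emptyset=S_0\subsetneq\cdots\subsetneq S_p=E$ be the distinct sets $L_{\le\lambda}$. For any $X\subseteq E$, the inequalities just obtained and submodularity give

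$$x(X)\le\sum_{j=1}^p\{\rho(S_{j-1}\cup(X\cap S_j))-\rho(S_{j-1})\}\le\sum_{j=1}^p\{\rho(X\cap S_j)-\rho(X\cap S_{j-1})\}=\rho(X).$$

Thus $x$ is a base. It is critical by Lemma 2.1 and separated by the first part of the proof. Q.E.D.

**Remark 3.1:** The sets $D(e)$ and $U(e)$ are read from $c$ and the graph $G(E,A^*(x))$ of [6, Section 4]. Theorem 3.1 thus extends the description given there of the weight vectors for which a given base is optimal.

## 4. Algorithms for Signed Weight Vectors

We construct a schedule by letting $\lambda$ increase. For $T,T'\subseteq N$, we say that $T'$ is *better than $T$ at $\lambda$* if

$$h(T',\lambda+\varepsilon)>h(T,\lambda+\varepsilon)$$

for all sufficiently small $\varepsilon>0$. By (2.5), this is a lexicographic comparison of the pairs $(h(T,\lambda),-w(S^+(T,\lambda)))$. A *flip* inserts one element into a set or deletes one element from it.

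**Algorithm for finding a locally optimal base**

1° Put $i:=0$, $T_0:=\emptyset$ and $\lambda_0:=-\infty$.

2° If $T_i=N$, return the vector $x$ given by (3.5) and stop. Otherwise put $i:=i+1$ and

$$\lambda_i:=\inf\{\lambda>\lambda_{i-1}\mid h(T_{i-1}+e,\lambda)>h(T_{i-1},\lambda)\text{ for some }e\in N-T_{i-1}\}.$$

3° Put $T:=T_{i-1}$. As long as flipping some element of $N-T_{i-1}$ makes $T$ better at $\lambda_i$, perform such a flip. Then put $T_i:=T$ and $\tau(e):=\lambda_i$ $(e\in T_i-T_{i-1})$, and go to Step 2°.

The *insertion algorithm* is the same procedure with only insertions permitted in Step 3°.

**Lemma 4.1:** Both algorithms terminate, with $\lambda_1<\lambda_2<\cdots$ finite and $T_0\subsetneq T_1\subsetneq\cdots$. Every flip made at $\lambda_i$ leaves $h(T,\lambda_i)$ unchanged and decreases $w(S^+(T,\lambda_i))$. The function $\tau$ is a schedule, and the returned base satisfies (3.1). If deletions are permitted, it also satisfies (3.2).

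(Proof) For $e\in N-T_{i-1}$, put

$$\mu_e(\lambda)=h(T_{i-1}+e,\lambda)-h(T_{i-1},\lambda).$$

By (2.4), $\mu_e$ is continuous and piecewise linear, and it has slope $|w(e)|$ near both $-\infty$ and $+\infty$. If $i=1$, then $\mu_e$ is negative near $-\infty$. If $i>1$, then $\mu_e\le0$ immediately to the right of $\lambda_{i-1}$, because the preceding Step 3° has ended. Hence $\lambda_{i-1}<\lambda_i<+\infty$ and

$$\mu_e(\lambda)\le0\qquad(\lambda_{i-1}<\lambda\le\lambda_i,\ e\in N-T_{i-1}). \tag{4.1}$$

Also, some $\mu_e$ is positive immediately to the right of $\lambda_i$, so $T_{i-1}$ admits an improving insertion. Step 3° never returns to a set it has left. It therefore ends, and $T_i\ne T_{i-1}$.

By (4.1) and submodularity, $h(\cdot,\lambda_i)$ is nonincreasing on the supersets of $T_{i-1}$. An improving flip cannot decrease $h(T,\lambda_i)$. So this value remains equal to $h(T_{i-1},\lambda_i)$, and by (2.5) every flip decreases $w(S^+(T,\lambda_i))$.

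Since $h(T_i,\lambda_i)=h(T_{i-1},\lambda_i)$, monotonicity shows that $h(\cdot,\lambda_i)$ is constant between $T_{i-1}$ and $T_i$. Thus $\tau$ is a schedule, with $N_{<\lambda_i}=T_{i-1}$ and $N_{\le\lambda_i}=T_i$. Condition (3.1) follows from (3.6) and (4.1). If deletions are permitted, no set $T_i-e$ with $e\in T_i-T_{i-1}$ is better than $T_i$ at $\lambda_i$, and (3.2) follows from (3.7). Q.E.D.

**Remark 4.1:** Suppose that $K$ flips are made in all. The algorithms need $h(T,\cdot)$ only for the sets visited and for their neighbors under one flip. By Lemma 2.2, this requires at most $(K+1)(|N|+1)$ lexicographically optimal bases.

The remaining work consists of comparing piecewise linear functions with at most $|P|$ breakpoints each, and of evaluating (3.5). The numbers do not grow from one step to the next, since each $\lambda_i$ solves an equation $g_\lambda(S)=g_\lambda(S')$ with $w(S)\ne w(S')$. Hence the running time is strongly polynomial whenever $K$ is bounded by a polynomial in $n$.

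**Theorem 4.1:** Let the polymatroid, the signed weight vector $w$ and the vector $a$ be arbitrary. The insertion algorithm finds a critical base which minimizes $f$ on the smallest face containing it. It computes at most $(|N|+1)^2$ lexicographically optimal bases and runs in strongly polynomial time.

(Proof) The algorithm makes exactly $|N|$ flips. Apply Lemma 4.1, Theorems 3.1 and 3.2, and Remark 4.1. Q.E.D.

**Theorem 4.2:** The algorithm with deletions always finds a locally optimal base. Its number $K$ of flips satisfies the following.

(i) If $w$ is integral, then $K\le\sum_{e\in N}|w(e)|$.

(ii) There are at most $8^n$ hyperplanes in $R^E$, depending only on $\rho$ and $w$, such that $K=|N|$ whenever $a$ lies on none of them.

(iii) If all weights are negative, then $K=n$.

Hence the algorithm is strongly polynomial in cases (ii) and (iii), and in case (i) if $|w(e)|$ $(e\in N)$ is bounded by a polynomial in $n$.

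(Proof) Local optimality follows from Lemma 4.1 and Theorems 3.1 and 3.2.

(i) Each flip at $\lambda_i$ decreases $w(S^+(T,\lambda_i))$ by at least one. By Lemma 2.3,

$$w(S^+(T_i,\lambda_i))\ge w(S^+(T_{i-1},\lambda_i))+w(T_i-T_{i-1}).$$

So at most $|w(T_i-T_{i-1})|$ flips are made at $\lambda_i$. Summing over $i$ gives the bound.

(ii) Suppose that at least two flips are made at $\lambda_i$. The first inserts an element $e$. The second cannot delete $e$, so it inserts another element $e'$. Let $S$, $S'$ and $S''$ be the sets $S^+(\cdot,\lambda_i)$ for $T_{i-1}$, $T_{i-1}+e$ and $T_{i-1}+e+e'$. By Lemma 4.1, $g_{\lambda_i}$ has the same value on all three, and $w(S')\ne w(S)$. Eliminating $\lambda_i$, we get

$$\{g_0(S'')-g_0(S)\}\{w(S')-w(S)\}=\{g_0(S')-g_0(S)\}\{w(S'')-w(S)\}.$$

This is an affine equation in $a$. The coefficient of $a(e')$ is nonzero, since $e'$ belongs to $S''$ but to neither $S$ nor $S'$. There are at most $8^n$ triples $(S,S',S'')$. If $a$ avoids the resulting hyperplanes, each execution of Step 3° makes exactly one flip.

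(iii) Here $S^+(T,\lambda)=T$, so a deletion would increase $w(S^+(T,\lambda))$. Q.E.D.

**Remark 4.2:** Let each $a(e)$ be drawn independently and uniformly from a set of $2^{4n}$ numbers, however close together. Then case (ii) applies with probability at least $1-2^{-n}$.

## 5. Networks with Multiple Sources

In a capacitated network with a set $E$ of sources and one sink, let $\rho(S)$ be the maximum flow value from $S\subseteq E$ to the sink. This is the polymatroid of supply vectors in [12] and [6]. We call it a *network polymatroid*. We show that the ties excluded in Theorem 4.2 (ii) make the problem itself hard.

We use the following result of A.A. Schäffer and M. Yannakakis [15]. Let $(V,F)$ be a graph with positive integral edge weights $b$, and let $\mathrm{cut}(J)$ be the total weight of the edges with exactly one end in $J$. Then it is PLS-complete to find a *locally maximum cut*, that is, a set $J\subseteq V$ such that no flip increases $\mathrm{cut}(J)$.

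**Theorem 5.1:** Finding a locally optimal base of a network polymatroid, with rational capacities and rational $a$ and $w$, is PLS-complete.

(Proof) *Hardness:* Let $(V,F)$ and $b$ be given, without loops or isolated vertices. Replace the weight $b_j$ of the $j$-th edge by $2^{|F|}b_j+2^{j-1}$. A nonempty signed sum of distinct numbers $2^{j-1}$ is nonzero and has absolute value less than $2^{|F|}$. So every flip now changes the weight of the cut, and every flip which increased it still does. It suffices to treat the new weights, which we again call $b$.

Let $E=V\cup F$ be the set of sources. For each edge $u$ and each end $v$ of $u$, introduce an intermediate vertex. Join $u$ and $v$ to it, and join it to the sink, by three arcs of capacity $2b(u)$. Let $\deg(v)$ be the total weight of the edges at $v$, and put

$$w(u)=2b(u)\quad(u\in F),\qquad w(v)=-\deg(v)\quad(v\in V),\qquad a(e)=|w(e)|\quad(e\in E).$$

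Thus $N=V$. Each incident pair $(u,v)$ contributes $b(u)$ to $\rho(S)-a(S)$ if exactly one of $u$ and $v$ lies in $S$, and it contributes zero otherwise.

Let $T\subseteq V$, and let $k_u$ be the number of ends of $u$ in $T$. The minimization (2.3) can be carried out for each edge separately:

$$h(T,\lambda)=\sum_{u\in F}b(u)\big(\lambda k_u+\min\{k_u,\ 2-k_u-2\lambda\}\big).$$

Evaluating this for $k_u=0,1,2$, we obtain

$$h(T,\lambda)=\begin{cases}(1+\lambda)\deg(T)&(\lambda\le-1),\\(1-|\lambda|)\,\mathrm{cut}(T)&(-1\le\lambda\le1),\\(1-\lambda)\deg(V-T)&(\lambda\ge1).\end{cases} \tag{5.1}$$

For $\lambda\ne\pm1$ every flip changes $h(T,\lambda)$, whereas $h(T,\pm1)=0$ for all $T$. So the schedules are exactly the functions $\tau:V\to\{-1,1\}$. Put $J=\{v\mid\tau(v)=-1\}$. From (3.6), (3.7) and (5.1),

$$w(D(v))=-\deg(v),\qquad w(U(v))=\mathrm{cut}(J-v)-\mathrm{cut}(J)\qquad(v\in J),$$

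$$w(D(v))=\mathrm{cut}(J+v)-\mathrm{cut}(J),\qquad w(U(v))=-\deg(v)\qquad(v\in V-J).$$

By Theorems 3.1 and 3.2, the map $x\mapsto\{v\in V\mid c(v)=-1\}$ is a bijection from the locally optimal bases onto the locally maximum cuts.

*Membership:* To establish local optimality, the proof of Lemma 4.1 needs only three properties of $T_i$:

- $T_i$ contains $T_{i-1}$;
- $h(T_i,\lambda_i)=h(T_{i-1},\lambda_i)$;
- no flip of an element of $N-T_{i-1}$ makes $T_i$ better at $\lambda_i$.

Finding such a set is a problem in PLS. Its feasible solutions are the sets with the first two properties, its moves are the flips between them, and its cost is $w(S^+(T,\lambda_i))$ scaled to an integer. So a locally optimal base is found in polynomial time with at most $n$ calls to a problem in PLS. The answer can be checked by Theorem 3.1. Since PLS is closed under polynomial-time Turing reductions [3], the problem belongs to PLS. Q.E.D.

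**Remark 5.1:** For the knapsack polytope, Vavasis [17] finds a local minimizer in $O(n\log^2n)$ steps without the restrictions of Theorem 4.2, and we do not improve on this case. We do not know whether these restrictions can be removed for laminar constraints, which lie between the knapsack case and the network case.

## 6. Arbitrary Separable Functions

In this section $\rho$ is integer-valued and

$$f(x)=\sum_{e\in E}f_e(x(e)),$$

where the functions $f_e:\{0,1,\ldots,\rho(\{e\})\}\to R$ are given by oracles. Vectors are integral until Corollary 6.1. A base $x$ is *exchange-optimal* if $f(x)\le f(y)$ for every base $y$ of the form $x-\chi_u+\chi_v$.

For convex $f_e$, a global minimizer can be found in time polynomial in $n$ and $\log\rho(E)$ [8], [9]. For arbitrary $f_e$, one can replace the marginal costs by their ranks, as is done for congestion games in [1]. This bounds the number of improving exchanges by a polynomial in $n$ and $\rho(E)$. We show that $\rho(E)$ can be replaced by its logarithm when there are few convex or concave pieces.

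A *unit* is a pair $(e,k)$ with $1\le k\le\rho(\{e\})$, and its *cost* is $f_e(k)-f_e(k-1)$. We assume that the units of each element are partitioned into given intervals, called *runs*. Each run is marked either *ascending*, with cost nondecreasing in $k$, or *descending*, with cost nonincreasing in $k$. Let $m$ be the total number of runs.

We number the runs and order all units by cost. Ties between different runs are broken by their numbers. Ties within an ascending (resp. descending) run are broken in favor of the smaller (resp. larger) $k$. In the resulting total order, every run is strictly monotone.

A unit $(e,k)$ is *available* at an independent vector $x$ if $k>x(e)$ and $x$ remains independent when $x(e)$ is raised to $k$. To *take* the unit is to make this change. Let $A(x)$ be the set of available units. It is empty if and only if $x$ is a base. For independent $x$ and $y$,

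$$x\le y\quad\Longrightarrow\quad A(y)\subseteq A(x). \tag{6.1}$$

We call an independent vector $x$ *stable* if, for every $u$ with $x(u)>0$, the least unit of $A(x-\chi_u)$ is $(u,x(u))$. The zero vector is stable.

The available units of $e$ are those with

$$0<k-x(e)\le\min\{\rho(S)-x(S)\mid e\in S\}.$$

So the least unit of $A(x)$ is found by $n$ submodular function minimizations and an inspection of one end of the available part of each run. Hence stability can be tested in polynomial time.

**Lemma 6.1:** A stable base is exchange-optimal. If $x$ is stable and $y$ is obtained from $x$ by taking the least unit of $A(x)$, then $y$ is stable.

(Proof) Let $x$ be a stable base, and let $x-\chi_u+\chi_v$ be a base with $u\ne v$. Then $(v,x(v)+1)\in A(x-\chi_u)$, so this unit costs at least as much as $(u,x(u))$. This proves the first assertion.

For the second, let $(e,k)$ be the unit taken. Since $y-\chi_e\ge x$, we have

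$$(e,k)\in A(y-\chi_e)\subseteq A(x).$$

For $u\ne e$ with $y(u)>0$, we have

$$(u,y(u))=(u,x(u))\in A(y-\chi_u)\subseteq A(x-\chi_u).$$

In each case the unit is least in the larger set, and hence in the smaller one. Q.E.D.

Repeatedly taking the least available unit may need $\rho(E)$ steps. We pass over most of them by bisection.

Given a stable $x$, define sets $Z_e$ as follows. If $(e,x(e)+1)$ is a unit in an ascending run, $Z_e$ consists of the units $(e,k)$ of that run with $k>x(e)$. Otherwise $Z_e=\emptyset$. Put $Z=\bigcup_eZ_e$ and $y^0=x$. As long as $A(y^t)\cap Z\ne\emptyset$, obtain $y^{t+1}$ from $y^t$ by taking the least unit of this set. Each step raises one component by exactly one, so the sequence ends at some $y^s$ with $s\le\rho(E)$.

**Lemma 6.2:** The number $s$, and the vector $y^t$ for any given $t\le s$, can be computed in time polynomial in $n$, $m$ and $\log\rho(E)$.

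(Proof) By (6.1), the units are taken in increasing order. For $q\in Z$, let $v_q(e)$ be $x(e)$ plus the number of units of $Z_e$ not exceeding $q$. This number is found by bisection.

Let $j$ be the number of units taken which do not exceed $q$. Then $y^j$ is a maximal independent vector below $v_q$, since otherwise a unit of $Z$ not exceeding $q$ would be available at $y^j$. By the rank formula for a reduction [6, (2.9)],

$$j=\min_{S\subseteq E}\{\rho(S)+v_q(E-S)\}-x(E).$$

In the same way we count the units taken which are strictly less than $q$. The two counts tell whether $q$ is taken and, if so, at which step. The units of $Z_e$ taken in the first $t$ steps form an initial segment of $Z_e$, as do all the units of $Z_e$ ever taken. So bisection in each $Z_e$ gives $y^t$ and $y^s$. Q.E.D.

**Algorithm for finding an exchange-optimal base**

1° Put $x:=0$.

2° Consider the sequence $y^0,\ldots,y^s$ associated with $x$. If $y^s$ is stable, put $t:=s$. Otherwise find by bisection an index $t$ such that $y^t$ is stable and $y^{t+1}$ is not.

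3° If $y^t$ is a base, return it and stop. Otherwise let $x$ be obtained from $y^t$ by taking the least unit of $A(y^t)$, and go to Step 2°.

Stability need not be monotone along the sequence. The bisection only maintains a stable lower end and an unstable upper end.

**Theorem 6.1:** For an integer-valued $\rho$ and a separable $f$ given with $m$ runs, the algorithm finds an exchange-optimal integral base. The number of arithmetic operations and oracle calls is polynomial in $n$, $m$ and $\log\rho(E)$.

(Proof) By Lemma 6.1, $x$ is always stable and the output is exchange-optimal. By Lemma 6.2, each iteration takes polynomial time. It remains to bound the number of iterations.

Consider an iteration which starts from $x$, takes $(e,k)$ in Step 3°, and produces $x'$. We have $(e,k)\notin Z$. For otherwise $t<s$ and $x'=y^{t+1}$, whereas $x'$ is stable and $y^{t+1}$ is not.

By (6.1), $(e,k)\in A(x)$, and hence $(e,x(e)+1)\in A(x)$. Let $I$ be the run containing the latter unit. We claim that $I\cap A(x')=\emptyset$.

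If $I$ is ascending, then $(e,k)\notin Z_e$ means that $k$ lies beyond $I$, and the claim follows. If $I$ is descending, suppose that $(e,k')\in I\cap A(x')$. Then $x(e)<k<k'$. So $(e,k)$ also belongs to $I$, and $(e,k')$ is less than $(e,k)$. But $(e,k')\in A(y^t)$ by (6.1), contrary to the choice of $(e,k)$.

Thus the number of runs which meet $A(x)$ decreases in every iteration except the last. There are at most $m+1$ iterations. Q.E.D.

For polynomials we obtain condition (ii) of Lemma 2.1 to any accuracy, at a cost polynomial in the number of digits.

**Corollary 6.1:** Let $\rho$ be integer-valued, let each $f_e$ be a polynomial given by the list of all its rational coefficients, and let $0<\varepsilon<1$ be rational. One can find a rational base $x$ with

$$f_u'(x(u))\le f_v'(x(v))+\varepsilon\qquad(v\in E,\ u\in\mathrm{dep}(x,v))$$

in time polynomial in $n$, $\log\rho(E)$ and the binary lengths of $\varepsilon$ and of the polynomials.

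(Proof) Compute from the coefficients a bound $H\ge1$ on all $|f_e''|$ over $[0,\rho(E)]$, and put $r=\lceil H/\varepsilon\rceil$. Consider the rank function $r\rho$ and the functions $k\mapsto f_e(k/r)$. The cost of $(e,k)$ is a polynomial in $k$. Locating the real zeros of its derivative between consecutive integers gives $O(1+\deg f_e)$ runs in polynomial time.

Let $z$ be the base given by Theorem 6.1, and put $x=z/r$. If $u\in\mathrm{dep}(x,v)$ and $u\ne v$, then $z-\chi_u+\chi_v$ is a base of $(E,r\rho)$ by integrality. Therefore

$$f_u'(x(u))-\frac H{2r}\le r\Big\{f_u(x(u))-f_u\Big(x(u)-\frac1r\Big)\Big\}\le r\Big\{f_v\Big(x(v)+\frac1r\Big)-f_v(x(v))\Big\}\le f_v'(x(v))+\frac H{2r}.$$

Since $H/r\le\varepsilon$, the assertion follows. Q.E.D.
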